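# Perfect Functional Privacy on Large Distributed Databases with Quantum Channels and a Passive Minority

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number $k$ of parties each hold a classical database of $n$ entries and are joined by a connected network of quantum channels. We show that any normalized sum-type statistic can be estimated with worst-case expected error $O(1/m)$ using $O(m\log n)$ qubits. No coalition of $t<k/2$ passive parties ever holds information beyond its own data and the exact values of its own statistics. Here "passive" has its usual quantum meaning, which rules out irreversibly copying or measuring messages. For non-additive statistics and this form of privacy, we prove that an honest majority is necessary. We also prove that $\Omega(m\log(n/m))$ qubits are necessary when no entanglement or randomness is shared in advance. In that setting the protocol is optimal up to a constant factor for large $m\le n^{1-\gamma}$, for any fixed $\gamma>0$.

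## I. Introduction

We study $k$ parties that each hold one column of a table with $n$ rows. Each party wants the average of some function of the rows. Wang, Rane, Ishwar and Sun [1] solve this problem by secure computation on $m$ randomly sampled rows. They obtain error $O(1/\sqrt m)$ with $O(m\log n)$ bits, against $t<k/2$ passive parties, in networks whose minimum vertex cut exceeds $t$.

Their protocols publish the sampled locations, so a party learns a statistic of a small, known set of individuals. This violates *functional privacy* [2], the requirement that an approximation reveal no more than the exact answer. The authors of [1] conjecture that concealing the locations takes on the order of $n$ bits, and they adopt a weaker notion of privacy.

We determine how far these results can be improved over quantum channels. With the same $O(m\log n)$ communication, functional privacy becomes perfect, the error falls to $O(1/m)$, and any connected network suffices. The cost is optimal for $m\le n^{1-\gamma}$, including the factor $\log n$, and the threshold $t<k/2$ cannot be raised. The conjecture of [1] concerns classical channels, and we do not refute it there.

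Functionally private approximations with sublinear communication are known under computational assumptions [2]–[4]. Without privacy, error $O(1/m)$ with $O(m\log n)$ qubits follows from amplitude estimation [5] and the distributed simulation of quantum queries [6]. Klauck [7] showed that quantum protocols can leak exponentially less than classical ones, but that they do not enlarge the class of two-party functions computable with no leakage. Hiding locations by quantum private information retrieval costs $O(\sqrt n)$ qubits per lookup with the protocol of [8]. The protocol of [9] costs $O(\log n)$, but uses $\Theta(n)$ previously shared entangled pairs. Recent work [10], [11] concerns the different goal of differential privacy. We know of no earlier unconditional protocol that achieves perfect functional privacy for these statistics with polylogarithmic communication.

The main obstacle is that amplitude estimation concentrates its queries on the sensitive rows. Suppose that a quarter of the individuals have both a genetic marker and a disease. After one Grover iteration, the next location points to one of them with certainty. Our main construction is a form of amplitude estimation in which *every query is exactly uniform on every input*, at the price of one extra query. We run it on secret-shared data using standard tools [12]–[15]. For the converse, we show that privacy and accuracy together force a matrix of output probabilities to have large rank.

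The meaning of "passive" matters. A quantum party cannot in general keep a transcript and still follow the protocol. As in [7]–[9], [16], we examine the state that a coalition holds at each moment, with classical databases and all randomness purified. This also covers the *specious* adversaries of [17], which may deviate in any way that they can later undo. Our parties do hold locations temporarily, and then erase them coherently. We make no claim against active parties or superposed databases. For private information retrieval, superposed databases are known to force linear communication [18].

## II. Problem Formulation

Party $i\in\{1,\dots,k\}$ holds $\mathbf x_i\in\mathcal X_i^n$, where $\mathcal X_i$ is finite and $n\ge2$. Write $\mathbf x$ for the whole table and $x[l]$ for its $l$th row. Party $i$ wants the normalized sum-type function
$$f_i(\mathbf x)=\frac1n\sum_{l=1}^n\phi_i(x[l]),$$
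where $\phi_i$ is rational-valued. We call $\phi_i$ *additive* if it is a sum of functions of one argument each. In that case $f_i$ is a sum of locally known numbers and no sampling is needed. Implied constants may depend on $k$, the alphabets and the $\phi_i$.

The parties are the vertices of a connected graph whose edges are private, noiseless quantum channels. All registers start in $|0\rangle$, so no entanglement or randomness is shared in advance. A protocol is a fixed sequence of steps. In each step a party either sends a register to a neighbor or applies a unitary, which may depend on its database, to its own registers. At the end, party $i$ measures an output register to obtain $\hat F_i$. Coins and intermediate measurements are represented by their purifications. For a coalition $T$, let $\rho_T$ be the state of the registers it currently holds.

*Accuracy:* As in [1], the distortion is $e_i=\max_{\mathbf x}E|\hat F_i-f_i(\mathbf x)|$.

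*Privacy:* A protocol is *perfectly $t$-private* if the following hold whenever $|T|\le t$.

- **(P1)** After every step, $\rho_T$ is determined by $\mathbf x_T$ and $f_T=(f_i(\mathbf x))_{i\in T}$.
- **(P2)** Conditioned on all the outputs, the final state of $T$ is determined by $\mathbf x_T$ and $\hat F_T$.
- **(P3)** The outputs are independent, and the law of $\hat F_i$ is determined by $f_i(\mathbf x)$.

Condition (P2) is the protocol privacy of [1], with no locations appended to the output. Condition (P3) gives perfect functional privacy.

*Communication Cost:* Sending a register of dimension $d$ costs $\log_2d$ qubits. The rate is the total cost divided by $n$.

## III. Main Results

**Theorem 1.** Let $1\le t<k/2$ and $1\le m\le n$. For any normalized sum-type functions and any connected network, there is a perfectly $t$-private protocol that sends $O(m\log n)$ qubits and has $e_i=O(1/m)$ for all $i$.

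*Proof:* The estimator is constructed in Section IV and the protocol in Section V. See Appendix A. ∎

Taking $m=\lceil\log n\rceil$ makes both the distortion and the rate vanish. The next theorem is a converse that needs only a weak consequence of privacy, implied by either (P1) or (P3).

**Theorem 2.** If $\phi_i$ is not additive, there are constants $c,m_0>0$ such that the following holds for $m_0\le m\le n$. Suppose that $e_i\le1/m$, and that the law of $\hat F_i$ is determined by $\mathbf x_i$ and the joint type (empirical distribution of the rows) of $\mathbf x$. Then the protocol sends at least $c\,m\log(2n/m)$ qubits.

*Proof:* See Appendix B. ∎

**Corollary 1.** Fix $\gamma>0$ and $1\le t<k/2$, and suppose that some $\phi_i$ is not additive. For large $n$ and $n^{-1+\gamma}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a constant, the least cost of a perfectly $t$-private protocol with all $e_i\le\varepsilon$ is $\Theta(\varepsilon^{-1}\log n)$.

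*Proof:* Apply both theorems with $m=\Theta(1/\varepsilon)$. ∎

The factor $\log n$ is a price of privacy. Without privacy, the parties can announce a seed for $m^2$ pairwise independent locations and apply [5], [6] to that sample, at cost $O(m\log m+\log n)$.

**Theorem 3.** Suppose that $t\ge k/2$, $n\ge6$, and $\phi_i$ is not additive. Every protocol satisfying (P1), whatever its cost, has $e_i\ge c'$ for a constant $c'>0$.

*Proof:* See Appendix C. ∎

For comparison, we record that classical channels do not allow Theorem 1. The argument is a variant of the usual one for private information retrieval (cf. [19]), and we claim no novelty for it.

**Proposition 1.** Suppose that $n\ge6$ and that $\phi_i$ is not the sum of a function of its $i$th argument and a function of the others. Consider a classical protocol in which the law of party $i$'s view is determined by $\mathbf x_i$ and the joint type. If $e_i$ is below a suitable positive constant, the protocol sends at least $\lfloor n/2\rfloor-1$ bits.

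*Proof:* See Appendix D. ∎

## IV. Function Estimation with Uniform Locations

We first describe the estimator as if it ran on a single trusted machine.

### A. Lookup Circuits

Fix a prime $p>k$ and let $\omega=e^{2\pi\mathrm i/p}$. Pad the table with fixed rows to length $N$, the least power of $p$ that is at least $n$. A *lookup circuit* acts on $w$ qudits of dimension $p$, initially zero, with two kinds of gates.

1. The Fourier gate on one qudit is $F|u\rangle=p^{-1/2}\sum_{u'}\omega^{uu'}|u'\rangle$. Note that $F^{-1}=F^3$.
2. A lookup gate is specified by a location function $L:\mathbb F_p^w\to\{1,\dots,N\}$, a modulus $K$, and a $\mathbb Z_K$-valued function $g$. It acts as
$$|s\rangle\mapsto\exp\big(2\pi\mathrm i\,g(s,x[L(s)])/K\big)\,|s\rangle.\tag{1}$$

The functions $L$ and $g$ do not depend on the table. The *size* of a lookup gate is $w+\log K$ plus the Boolean circuit sizes of $L$ and $g$. Diagonal gates that ignore the table are treated as lookup gates with constant $L$.

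If the state before a lookup gate is $\sum_s\alpha_s|s\rangle$, its *location law* is the law of $L(S)$, where $\Pr[S=s]=|\alpha_s|^2$. The circuit is *oblivious* if none of its location laws depends on $\mathbf x$.

### B. Balancing the Locations

Fix a party and drop its subscript. Write $\phi=\kappa_0+\kappa_1\phi'$, where $\kappa_1>0$, the function $\phi'$ takes values in $\{0,\dots,b\}$, and $b$ is a power of $p$. An *item* is a pair
$$v=(l,r)\in\mathcal V=\{1,\dots,N\}\times\{1,\dots,b\}.$$
Its sign $z(v)$ is $+1$ if $l\le n$ and $r\le\phi'(x[l])$, and is $-1$ otherwise.

We attach a tag $c\in\mathbb F_p$ to each item and define
$$Z(c,v)=\begin{cases}z(v),&c=0,\\+1,&c=1,\\-1,&\text{otherwise.}\end{cases}$$
The fraction $a\in(0,1)$ of pairs with $Z(c,v)=+1$ satisfies
$$f(\mathbf x)=\kappa_0+\kappa_1\frac{Nb}{n}\,(pa-1).\tag{2}$$

Pairs with $c\ne0$ are dummies whose signs are known without a lookup. Grover iterations give a dummy the same weight as a real item of the same sign. We spend the unneeded lookups of positive dummies on negative real items, and conversely. This cancels the bias exactly.

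Let $M$ be the least power of $p$ exceeding $m$. One run of the estimator has the following steps.

1) Prepare the *decoy* state $|\mathcal V|^{-1/2}\sum_{v'}|v',z(v')\rangle$. To do this, form the uniform superposition over $(v',u)\in\mathcal V\times\mathbb F_p$, apply the phase $\omega^{uz(v')}$ by looking up the row of $v'$, and apply $F^{-1}$ to $u$.

2) Prepare the uniform superposition over a clock $y\in\{0,\dots,M-1\}$ and a pair $(c,v)$.

3) For $j=1,\dots,M-1$, do the following.

 a) Apply the phase $-1$ if $y\ge j$ and $Z(c,v)=+1$. For this gate, look up the row of the item
$$v^*=\begin{cases}v',&c=-z(v')\text{ in }\mathbb F_p,\\v,&\text{otherwise,}\end{cases}\tag{3}$$
 where $z(v')$ is read from the decoy register.

 b) If $y\ge j$, reflect the $(c,v)$ register about the uniform superposition.

4) Apply the inverse Fourier transform over $\mathbb Z_M$ to the clock.

Step 3a is a valid lookup gate, because the table is needed only when $c=0$, and then $v^*=v$. Step 3b is a diagonal gate conjugated by Fourier gates. Step 4 is the standard circuit of Fourier gates and two-qudit phase gates.

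**Lemma 1.** For every table, the location laws in Steps 1 and 3a are uniform. Hence the circuit is oblivious.

*Proof:* See Appendix E. ∎

### C. Obtaining the Function Estimate

Perform three runs on separate registers. Let $Y$ be the median of the three values $\min(y,M-y)$ given by their clocks. Define $\hat F$ by substituting $\sin^2(\pi Y/M)$ for $a$ in (2). Then $Y$ and $\hat F$ determine each other.

**Lemma 2.** The law of $\hat F$ is determined by $f(\mathbf x)$, and $E|\hat F-f(\mathbf x)|=O(1/m)$. The circuit has $O(\log n)$ qudits, and its lookup gates have total size $O(m\log n)$.

*Proof:* See Appendix F. ∎

## V. Protocols

We now remove the trusted machine, first in a fully connected network. We use the following theorem of Ben-Or, Goldwasser and Wigderson (BGW) [12]. For fixed $k$ and $t<k/2$, a deterministic function with a Boolean circuit of size $C$ can be computed exactly by a classical protocol sending $O(C)$ bits. The protocol uses uniform coins and a fixed message schedule. The law of the view of any coalition of at most $t$ parties is determined by its inputs and outputs.

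### A. Shares and Fourier Gates

Parties $1,\dots,2t+1$ store each qudit in the polynomial code of [13], which was used for quantum multi-party computation in [14]:
$$|u\rangle\mapsto p^{-t/2}\sum_{\deg h\le t,\;h(0)=u}|h(1),\dots,h(2t+1)\rangle.\tag{4}$$
Let $\lambda_j\ne0$ be the Lagrange coefficients, so that $\sum_j\lambda_jh(j)=h(0)$ whenever $\deg h\le2t$. To apply $F$ to an encoded qudit, each shareholder $j$ applies
$$|u\rangle\mapsto p^{-1/2}\sum_{u'}\omega^{\lambda_juu'}|u'\rangle$$
to its share. No communication is needed.

### B. Lookup Gates

Consider the following classical protocol, which starts from polynomial shares $\sigma$ of a string $s$.

1) The parties use BGW to compute $L(s)$ and reveal it to everyone.
2) Each party reads its entry of row $L(s)$. Each party $j\ge2$ draws a uniform $\theta_j\in\mathbb Z_K$.
3) The parties use BGW to give party 1 the value $\theta_1=g(s,x[L(s)])-\sum_{j\ge2}\theta_j \bmod K$.

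To run a classical protocol *coherently*, each party prepares its coins in uniform superposition. It computes each outgoing message reversibly into a fresh register, and keeps its shares, coins and received messages.

To apply gate (1), the parties run the protocol above coherently. Each party $j$ then applies the phase $e^{2\pi\mathrm i\theta_j/K}$. Finally they run the protocol backwards, returning and uncomputing every message.

For a coalition $T$, let $\sigma_T$ denote its shares and $\tau$ the messages exchanged so far between $T$ and its complement.

**Lemma 3.** Suppose that the parties hold the encoding of $\sum_s\alpha_s|s\rangle$ and coherently run an initial part of a classical protocol. Let $|T|\le t$, and let $P_s$ be the law of $(\sigma_T,\tau)$ in a classical run on a uniformly random sharing of $s$. Then
$$\rho_T=\sum_s|\alpha_s|^2\;E_{(\sigma_T,\tau)\sim P_s}\big[\,|A_{\mathbf x_T,\sigma_T,\tau}\rangle\langle A_{\mathbf x_T,\sigma_T,\tau}|\,\big],\tag{5}$$
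where the unit vectors $A$ depend only on their subscripts.

*Proof:* See Appendix G. ∎

### C. The Complete Protocol

1) Party 1 prepares the encoding of the all-zero state and distributes the shares.
2) The parties execute the circuits of Section IV for $\phi_1,\dots,\phi_k$ on separate encoded registers.
3) They run BGW coherently to compute each median $Y_i$ and deliver it to party $i$. This run is not reversed.
4) Party $i$ measures $Y_i$ and outputs $\hat F_i$.

### D. Partially Connected Networks

A register $W$ of dimension $d$ is sent along a path using the quantum Vernam cipher [15]. The sender prepares the key pair $d^{-1}\sum_{\kappa\in\mathbb Z_d^2}|\kappa,\kappa\rangle$ and passes one half to the receiver. Once that half has arrived, the sender applies to $W$ the generalized Pauli operator indexed by its own half, and passes $W$ along the path. The receiver applies the inverse operator, controlled on its half. This restores $W$ and leaves the key pair in its original state.

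## VI. Privacy against Specious Coalitions

Condition (P1) concerns one moment at a time, so one may ask whether a coalition could accumulate information by deviating. Suppose that $T$ replaces its steps by arbitrary operations with private memory. Following [17], call it *$\delta$-specious* if after every step some channel on its own registers restores the prescribed global state to within trace distance $\delta$. We require this only for classical tables, and the channel may depend on $\mathbf x_T$. The next lemma adapts the purity argument of [16].

**Lemma 4.** Suppose that a protocol satisfies (P1), and that $T$ is $\delta$-specious with $|T|\le t$. After $J$ steps, the state of $T$ is within trace distance $2J\sqrt\delta$ of a state determined by $\mathbf x_T$ and $f_T$.

*Proof:* See Appendix H. ∎

In particular, deviations that can be undone exactly reveal nothing beyond $\mathbf x_T$ and $f_T$.

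## VII. Concluding Remarks

Over quantum channels, with classical databases and a passive minority, vanishing cost is compatible with perfect functional privacy. For non-additive statistics, the optimal cost is $\Theta(\varepsilon^{-1}\log n)$ in the range of Corollary 1.

Our bounds leave a gap when $m=n^{1-o(1)}$, where $\log(2n/m)$ is of smaller order than $\log n$. The rank argument does not apply when entanglement is shared in advance, and we do not know the optimal cost in that case. Security against active parties also remains open.

## Appendix A: Proof of Theorem 1

*Correctness.* Give $\mathbb F_p^{2t+1}$ the nondegenerate form $\langle u,u'\rangle=\sum_j\lambda_ju_ju'_j$, and identify polynomials of degree at most $t$ with their evaluation vectors. For two such polynomials, $\langle h,h'\rangle=h(0)h'(0)$. By counting dimensions, the orthogonal complement of $\{h:h(0)=0\}$ is exactly the space of all these polynomials.

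The local transforms of Section V-A therefore map (4) to
$$p^{-(t+1)/2}\sum_{\deg h'\le t}\omega^{uh'(0)}|h'\rangle,$$
which is the encoding of $F|u\rangle$.

In Section V-B, the local phases multiply to the phase in (1). This phase does not depend on the coins or on the choice of sharing. The backward run thus resets every auxiliary register and implements (1) exactly.

Lemma 2 now gives the error bound. It also gives (P3), since the $k$ circuits act on separate registers. A lookup gate costs a constant times its size, and Steps 1 and 3 of the complete protocol cost $O(\log n)$. The total is $O(m\log n)$.

*Privacy in a fully connected network.* A local unitary either leaves $\rho_T$ unchanged or changes it in a way determined by $\mathbf x_T$. It therefore suffices to check (P1) after transmissions. Step 1 does not depend on the table.

Consider the classical protocol for a lookup gate, run on a random sharing of a fixed $s$. The shares $\sigma_T$ are uniform. If $1\in T$, then $\theta_1$ is masked by the uniform value $\theta_j$ of a party outside $T$. By the privacy of BGW, the law $P_s$ is therefore determined by $\mathbf x_T$ and $L(s)$.

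By (5), during the forward run $\rho_T$ is determined by $\mathbf x_T$ and the location law. By Lemma 1, it is determined by $\mathbf x_T$ alone. The backward run passes through the same states with each $\alpha_s$ multiplied by a phase, which does not change (5).

In Step 3 of the complete protocol, $P_s$ is determined by the coalition's outputs $Y_T(s)$. The law of these outputs is determined by $f_T$, so (5) gives (P1). Conditioning on all the outputs restricts the sum in (5) to strings $s$ with those outputs. All remaining terms have the same $P_s$, which gives (P2).

*Connected networks.* Routing multiplies the cost by at most $3(k-1)$. Before encryption and after decryption, the key pair is in a fixed state, in tensor product with everything else. While $W$ is encrypted there are two cases.

- If $T$ contains neither endpoint, it holds neither key. Should it hold $W$, averaging over the Pauli operators makes $W$ maximally mixed and independent of its other registers.
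- If $T$ contains an endpoint, then in the fully connected protocol it holds $W$ just before or just after the transmission. From that state it can produce its present state by preparing the keys, encrypting, and discarding the registers it does not hold.

Hence (P1)–(P3) are preserved. ∎

## Appendix B: Proof of Theorem 2

We combine the rank bound for quantum protocols [21] with a Fourier expansion by levels, as used for symmetric XOR functions in [22].

We also use the following case of the degree bound of Nayak and Wu [20]. Let $\mu/4\le\ell<\ell+h\le3\mu/4$, with $\mu,\ell,h$ integers. Suppose that a real polynomial maps $\{0,\dots,\mu\}$ into $[0,1]$, is at most $1/3$ at $\ell$, and is at least $2/3$ at $\ell+h$. Then its degree is $\Omega(\mu/h)$.

*Embedding the Hamming distance.* Since $\phi_i$ is not additive, the effect of changing some argument depends on some other argument. So there are two parties $A$ and $B$, symbols $u_0,u_1$ for $A$ and $v_0,v_1$ for $B$, and fixed symbols for the other parties, such that
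$$\Delta=\phi_i(u_0,v_1)+\phi_i(u_1,v_0)-\phi_i(u_0,v_0)-\phi_i(u_1,v_1)>0.$$
Name the two parties so that $B\ne i$.

Let $\nu=\lfloor n/2\rfloor$. For $\xi,\eta\in\{0,1\}^\nu$, let rows $2l-1$ and $2l$ contain $(u_{\xi_l},v_{\eta_l})$ and $(u_{1-\xi_l},v_{1-\eta_l})$, together with the fixed symbols. Fix the last row if $n$ is odd. The joint type is then determined by the Hamming distance $d=|\xi\oplus\eta|$, and
$$f_i=\text{const}+\Delta d/n.\tag{6}$$

Set $\mu=\lfloor\nu/2\rfloor$, $\ell=\lfloor\mu/2\rfloor$ and $h=\lceil3n/(\Delta m)\rceil$. Then $h=O(n/m)$, and $h\le\mu/4$ if $m_0$ is large enough.

Let $P(\xi,\eta)$ be the probability that $\hat F_i$ exceeds the value of (6) at $d=2\ell+h$. By hypothesis, $P(\xi,\eta)=G_\xi(d)$ for some function $G_\xi$. Markov's inequality gives
$$G_\xi(2\ell)\le\tfrac13,\qquad G_\xi(2\ell+2h)\ge\tfrac23.\tag{7}$$

*Every row of $P$ has a middle Fourier level.* Let $\chi_S(\eta)=(-1)^{\sum_{l\in S}\eta_l}$. Since row $\xi$ depends only on $d$,
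$$P(\xi,\eta)=\sum_{j=0}^\nu c_j(\xi)K_j(d),\qquad K_j(d)=\sum_{|S|=j}\chi_S(\xi)\chi_S(\eta).\tag{8}$$
The Krawtchouk polynomial $K_j$ has degree $j$, and $K_{\nu-j}(d)=(-1)^dK_j(d)$.

Let $D=\lceil c''m\rceil$ for a small constant $c''>0$, so that $D\le m/8$ when $m_0$ is large. Suppose that $c_j(\xi)=0$ for all $D\le j\le\nu-D$. Then $u\mapsto G_\xi(2u)$ agrees on $\{0,\dots,\mu\}$ with a polynomial of degree at most $D-1<c''m$. By (7) and the Nayak–Wu bound, that degree is $\Omega(\mu/h)=\Omega(m)$. For small $c''$ this is a contradiction.

*The rank of $P$ is large.* Restrict the vector of Fourier coefficients of row $\xi$ to the levels $D,\dots,\nu-D$, and normalize it. The result is a unit vector
$$H_\xi=\sum_{j=D}^{\nu-D}\beta_j(\xi)V_{\xi,j},\qquad V_{\xi,j}=\binom\nu j^{-1/2}\big(\chi_S(\xi)\big)_{|S|=j},\qquad\sum_j\beta_j(\xi)^2=1.$$
Let $U$ be any real unit vector, with component $U_j$ on level $j$. For uniform $\xi$, the Cauchy–Schwarz inequality and the orthogonality of characters give
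$$E_\xi\langle H_\xi,U\rangle^2\le\sum_{j=D}^{\nu-D}E_\xi\langle V_{\xi,j},U\rangle^2=\sum_{j=D}^{\nu-D}\frac{\|U_j\|^2}{\binom\nu j}\le\binom\nu D^{-1}.$$
Sum this over an orthonormal basis of the span of the $H_\xi$. The left side sums to $1$, so the span has dimension at least $\binom\nu D$. The span is a linear image of the row space of $P$. Hence
$$\operatorname{rank}P\ge\binom\nu D\ge(\nu/D)^D\ge(2n/m)^{c''m}.$$

*Communication bounds the rank.* Suppose that party $B$ sends and receives $q$ qubits in total. Expanding each of these messages in a basis writes the final state as $\sum_\tau|a_\tau(\xi)\rangle|b_\tau(\eta)\rangle$, with at most $2^q$ terms and with the second factor held by $B$. If $\Pi$ is party $i$'s projector for exceeding the threshold, then
$$P(\xi,\eta)=\sum_{\tau,\tau'}\langle a_\tau(\xi)|\Pi|a_{\tau'}(\xi)\rangle\,\langle b_\tau(\eta)|b_{\tau'}(\eta)\rangle.$$
Thus $\operatorname{rank}P\le4^q$, and $q\ge\frac12c''m\log_2(2n/m)$. ∎

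## Appendix C: Proof of Theorem 3

The argument uses the equivalence of purifications, as in [7], [23]. Take the embedding of Appendix B, with $\xi$ and $\eta$ restricted to even weight. Split the parties into two sides, each of size at most $t$, with $A$ on the first side and $B$ on the second.

We claim that the global state always has the form $(U_\xi\otimes V_\eta)|\Psi\rangle$, where $\Psi$ is fixed and the unitaries act on the two sides. This holds initially and is preserved by steps within a side. Suppose that the first side sends a register to the second. The second side then has state
$$(V_\eta\otimes I)\,\varrho_\xi\,(V_\eta\otimes I)^\dagger,$$
where $\varrho_\xi$ is the corresponding marginal of $(U_\xi\otimes I)|\Psi\rangle$. By (P1), $\varrho_\xi=\varrho_{\xi'}$ whenever some even-weight $\eta$ is equidistant from $\xi$ and $\xi'$.

If $\xi$ and $\xi'$ differ in exactly two positions, such an $\eta$ is obtained from $\xi$ by flipping one of those positions and a third position. This is possible because $\nu\ge3$. Changes in two positions connect all even-weight strings, so $\varrho_\xi$ does not depend on $\xi$.

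The purifications $(U_\xi\otimes I)|\Psi\rangle$ therefore differ only by unitaries on the registers that the first side retains. This restores the claimed form. Messages in the other direction are symmetric.

It follows that the law of $\hat F_i$ does not depend on the string held by the opposite side. Varying that string changes $d$ from $0$ to at least $\nu-1$. By (6) and the triangle inequality, $e_i\ge\Delta(\nu-1)/(2n)\ge\Delta/8$. ∎

## Appendix D: Proof of Proposition 1

The hypothesis on $\phi_i$ allows the embedding of Appendix B with $A=i$. Assume that $e_i<\Delta/8$. The probability of a transcript $\tau$ between party $i$ and the others factors as $a_\tau(\xi)b_\tau(\eta)$.

For each $\xi$ there is a $\tau$ with $a_\tau(\xi)>0$ such that $b_\tau$ is not constant on the strings at even distance from $\xi$. Otherwise party $i$'s view would have the same law at all even distances, forcing $e_i\ge\Delta/8$ as in Appendix C.

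By privacy, this $b_\tau$ depends only on the distance from $\xi$, so it has an expansion of the form (8). Some level $0<j<\nu$ is nonzero, and the coefficients on that level are proportional to $(\chi_S(\xi))_{|S|=j}$. They determine $\xi$ up to complementation. Each transcript thus serves at most two strings $\xi$, so there are at least $2^{\nu-1}$ transcripts. ∎

## Appendix E: Proof of Lemma 1

In Step 1, the item $v'$ is uniform. The operators in Step 3 act trivially on the decoy, which therefore stays in tensor product with the other registers.

For each clock value, the amplitude of $(c,v)$ before Step 3a depends only on $Z(c,v)$. This holds for the uniform superposition, and it is preserved by Steps 3a and 3b. So there are numbers $w(+1)$ and $w(-1)$ such that measuring the state would give $(c,v)$ with probability $w(Z(c,v))$, together with an independent uniform $v'$.

Fix an item $u$. By (3), the event $v^*=u$ splits into three cases.

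1. We have $c=0$ and $v=u$. This has probability $w(z(u))$.
2. We have $v'=u$ and $c=-z(u)$. Every pair with this tag has sign $-z(u)$, so the probability is $|\mathcal V|^{-1}\cdot|\mathcal V|\,w(-z(u))=w(-z(u))$.
3. We have $c\notin\{0,-z(v')\}$ and $v=u$. Given $v'$ and any nonzero tag, $v$ is uniform. This probability does not depend on $u$.

The first two probabilities add up to $w(+1)+w(-1)$, whatever the sign of $u$. Hence $v^*$ is uniform, and so is its row. ∎

## Appendix F: Proof of Lemma 2

Steps 2–4 act on $(y,c,v)$ exactly as the amplitude estimation algorithm of [5]. The uniform state is an equal-weight superposition of two orthogonal eigenvectors of the Grover iterate. Their eigenvalues are $e^{\pm2\mathrm i\vartheta}$, where $\sin^2\vartheta=a$. The law of the clock is therefore determined by $a$, and by (2) it is determined by $f(\mathbf x)$.

Let $\tilde a=\sin^2(\pi y/M)$. Theorem 12 of [5] states that for every integer $h\ge2$,
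$$|\tilde a-a|\le\frac{2\pi h\sqrt{a(1-a)}}M+\frac{\pi^2h^2}{M^2}$$
except with probability at most $1/(2(h-1))$. For $h\le M$, the right side is at most $14h/M$. For $h>M$, the bound $|\tilde a-a|\le14h/M$ holds trivially.

The number $\hat a=\sin^2(\pi Y/M)$ is the median of three independent copies of $\tilde a$. Its error exceeds $14h/M$ only if the errors of two copies do, which has probability at most $3/(4(h-1)^2)$. Thus
$$E|\hat a-a|\le\frac{14}M\Big(2+\sum_{h\ge2}\frac3{4(h-1)^2}\Big)\le\frac{46}M.$$
Since $N<pn$, equation (2) gives $E|\hat F-f|\le46\kappa_1bp^2/m$.

There are $O(\log N+\log M)=O(\log n)$ qudits. Steps 1 and 3 use $O(M)$ lookup gates. Each consists of comparisons, selections and a constant-size table, and so has size $O(\log n)$. Step 4 uses $O(\log^2M)=O(M)$ two-qudit phase gates with modulus $M$, each also of size $O(\log n)$. ∎

## Appendix G: Proof of Lemma 3

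Fix the table, the shares $\sigma$ and the transcript $\tau$. The coin values that produce $\tau$ form a product set. The condition on the coins of $T$ involves only $(\mathbf x_T,\sigma_T,\tau)$, and the condition on the other coins involves only $(\mathbf x_{\bar T},\sigma_{\bar T},\tau)$.

Each side's register contents are a function of its databases, shares, coins and $\tau$. Hence the global state is
$$\sum_s\alpha_s\sum_{\sigma,\tau}\sqrt{\Pr[\sigma,\tau\mid s]}\;|A_{\mathbf x_T,\sigma_T,\tau}\rangle\,|B_{\mathbf x_{\bar T},\sigma_{\bar T},\tau}\rangle,$$
where $A$ and $B$ are the uniform superpositions of each side's register contents over its consistent coins.

The complement $\bar T$ holds at least $t+1$ shares of each qudit, and these determine $\sigma$ and $s$. Its registers also determine $\tau$, because it keeps the messages it received and can recompute those it sent. The vectors $B$ for distinct triples $(s,\sigma,\tau)$ therefore have disjoint supports. Tracing them out gives (5). ∎

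## Appendix H: Proof of Lemma 4

Call a state *simulable* if it is determined by $(\mathbf x_T,f_T)$. Let $\Psi_J$ be the prescribed global state after $J$ steps, which is pure. We show by induction that the actual state is within $2J\sqrt\delta$ of
$$(\mathcal E_J\otimes\mathrm{id}_{\bar T})(\Psi_J\otimes\zeta_J),\tag{9}$$
where $\zeta_J$ is a simulable state held by $T$, and $\mathcal E_J$ is a channel on the coalition's side that depends only on $\mathbf x_T$. By (P1), the coalition's marginal of (9) is simulable, so this proves the lemma.

The claim holds for $J=0$. It is preserved by steps of parties outside $T$, with $\mathcal E_J$ extended by the identity on any register that $T$ receives.

After a step of $T$, its marginal is still within $2J\sqrt\delta$ of a simulable state, since it is obtained from the previous marginal by a channel. Apply an isometric dilation of the restoring channel. Outside the dilation's environment, the result is within $\delta$ of the pure state $\Psi_{J+1}$, so projecting onto $\Psi_{J+1}$ succeeds with probability at least $1-\delta$.

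A projection that succeeds with this probability moves a state by at most $\sqrt\delta$ in trace distance. The dilated state is thus within $\sqrt\delta$ of $\Psi_{J+1}\otimes\zeta'$ for some $\zeta'$. It is then within $2\sqrt\delta$ of $\Psi_{J+1}\otimes\zeta''$, where $\zeta''$ is the actual marginal of the environment.

The state $\zeta''$ is obtained from the coalition's marginal by a channel, so it is within $2J\sqrt\delta$ of a simulable state $\zeta_{J+1}$. Taking $\mathcal E_{J+1}$ to be a channel that inverts the isometry completes the induction. ∎
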